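\documentclass[final,1p,times,number]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newproof{pf}{Proof}
\newcommand{\tA}{\widetilde A}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{trace}}
\begin{document}

\begin{frontmatter}
\title{A communication barrier at the Kesten--Stigum threshold for stochastic block models of diverging degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fast methods for community detection see a network only through summaries, such as matrix--vector products. We ask what such summaries can reveal when computing time is unlimited. We consider a stochastic block model with $n$ nodes, a fixed number of communities, average degree $d\to\infty$ and constant signal-to-noise ratio. The node pairs are spread evenly over a slowly growing number of machines, which exchange $o(nd)$ bits in any number of rounds. We prove that no estimator of the labels beats the state evolution limit of belief propagation. In particular, if the expected degrees are equal and the signal is below the Kesten--Stigum threshold, no estimator is correlated with the labels, even where exhaustive search succeeds. No complexity conjecture is used. The result covers multi-pass random-order streaming and, for dense networks, $o(n/\log n)$ adaptive products with vectors of logarithmic precision. We also prove that, under the Erd\H{o}s--R\'enyi null, nothing computed in this way is correlated with the cubic trace goodness-of-fit statistic. For two equal communities below the threshold, every such test is asymptotically powerless.
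\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
The stochastic block model (SBM) \cite{HLL} is the standard description of a network with communities. Each of $n$ nodes receives an independent label $g_i\in[K]=\{1,\dots,K\}$ with law $\pi$. Given the labels, the entries $A_{ij}$, $i<j$, of the symmetric adjacency matrix are independent, with
$$P(A_{ij}=1\mid g)=B_{g_ig_j}.$$
The diagonal is zero. The two basic tasks are to test for communities and to estimate $g$.

Bickel and Sarkar \cite{BS} and Lei \cite{Lei} test the number of communities with an extreme eigenvalue of a standardized adjacency matrix $\tA$. Their tests need a bootstrap correction, which is slow on large networks. For this reason Wu and Hu \cite{WH}, following Dong et al. \cite{DWL}, use $\tr(\tA^3)$. Polynomial traces have a further advantage: they retain some power below the Kesten--Stigum (KS) threshold, where no eigenvalue leaves the bulk \cite{Ban,BM}. However, an outlying eigenvalue is found with a few matrix--vector products, whereas the obvious evaluation of the trace takes order $n$ of them. Can any procedure that works with small summaries of the network learn something below the threshold?

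For estimation, this question bears on a conjecture of Decelle et al. \cite{DKMZ}. They predicted that belief propagation is optimal among efficient algorithms, so that efficient recovery fails below the KS threshold. Exhaustive search does succeed below it when $K$ is large enough \cite{AS,BMNN}. Evidence for the conjecture comes from low-degree polynomials \cite{HS,MWe,SW,Li}. For Gaussian matrix models, approximate message passing is optimal among first-order methods with a number of iterations that does not grow with $n$ \cite{CMW,MWu}. Simchowitz et al. \cite{SER} prove matrix--vector lower bounds for a rotation-invariant Gaussian model. Communication arguments apply to much wider classes of algorithms \cite{BGMNW,RWYZ,DH}, but these works determine orders of magnitude rather than a sharp threshold.

In this paper we prove the predicted bound, with its exact constant, for all algorithms whose communication is of smaller order than the number of edges. We require the average degree to diverge, at any rate. To our knowledge, no lower bound reaching the KS threshold for general $K$ was previously known for this class. We also show that the cubic statistic cannot be approximated within the class, and that against two equal communities below the threshold all power is lost.

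The theorems are stated in Section \ref{MR}. Section \ref{ex} applies them to matrix--vector and streaming algorithms. Section \ref{proofs} contains the proofs, and Section \ref{conclusion} lists what remains open.

\section{Main results}\label{MR}
\subsection{The model and the protocols}
\begin{assumption}\label{as1}
The number $K$, the positive probability vector $\pi$ and a symmetric $K\times K$ matrix $\Lambda$ are fixed. For some $p=p_n\le1/2$ with $d=np\to\infty$,
$$B_{ab}=p+\sqrt{p(1-p)/n}\;\Lambda_{ab}.$$
\end{assumption}
Let $D=\operatorname{diag}(\pi)$, and let $\lambda$ be the spectral radius of $D\Lambda$. When $\Lambda\pi=0$, all communities have the same expected degree and the KS threshold is $\lambda=1$. Put $\tA_{ii}=0$ and
$$Y_{ij}=\frac{A_{ij}-p}{\sqrt{p(1-p)}},\qquad \tA_{ij}=\frac{Y_{ij}}{\sqrt n}\quad(i\ne j),\qquad T=\frac1{\sqrt6}\tr(\tA^3).$$
Thus $T$ is the statistic of \cite{WH} for one community and known $p$.

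Partition the node pairs into sets $E_1,\dots,E_m$. Machine $l$ receives $A^l=(A_e)_{e\in E_l}$. In a \emph{protocol}, the machines write $N$ bits on a public board, one at a time. The board determines who writes next, and the bit is an arbitrary function of the board and the writer's data. We write $\Pi_t$ for the first $t$ bits and $\Pi=\Pi_N$. The partition, the protocol and the output may depend on a public random seed independent of $(g,A)$. Computation is free.

\begin{assumption}\label{as2}
We have $m\to\infty$, $m^2\le d$ and $N=o(nd)$. Every node belongs to at most $2n/m$ pairs of each $E_l$.
\end{assumption}
The number of machines may grow arbitrarily slowly. For fixed $p$, the whole network can be written in $O(nd)$ bits, so the condition on $N$ cannot be relaxed.

\subsection{Estimating the labels}
Encode label $g_i$ by the coordinate vector $x_i\in\mathbb R^K$. For a positive semidefinite matrix $H$, suppose that we observe $y=H^{1/2}x_1+z$, where $z\sim N(0,I)$. Define
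$$\Psi(H)=E\big[E(x_1\mid y)E(x_1\mid y)^\top\big],\qquad \Phi(H)=\Lambda\Psi(H)\Lambda .$$
These maps are bounded and continuous. They are increasing in the semidefinite order $\preceq$, since increasing $H$ amounts to adding an independent observation. For $\varepsilon>0$, the iteration
\begin{equation}\label{SE}
H\longmapsto\Phi(H)+\varepsilon I,
\end{equation}
started at $0$, therefore increases to a fixed point $H_\varepsilon$. This fixed point is increasing in $\varepsilon$, and we put $H_*=\lim_{\varepsilon\downarrow0}H_\varepsilon$. Iteration \eqref{SE} is the state evolution of Bayes approximate message passing, the large-degree form of belief propagation, with side information of strength $\varepsilon$ \cite{LKZ}.

Let $\mathcal A$ be a set of actions and $\gamma:\mathcal A\times[K]\to[0,1]$ a gain function. The best expected gain in the Gaussian experiment is
$$G_\gamma(H)=E\sup_{u\in\mathcal A}E[\gamma(u,g_1)\mid y],$$
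which is continuous in $H$. The choice $\gamma(u,a)=1\{u=a\}$ gives classification accuracy.

\begin{thm}\label{thm1}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. For every fixed $\gamma$ and all actions $\hat u_1,\dots,\hat u_n$ computed from $\Pi$,
$$\frac1n\sum_{i=1}^n\gamma(\hat u_i,g_i)\le G_\gamma(H_*)+o_P(1).$$
\end{thm}
Since the bound holds in probability, it also holds for the accuracy maximized over the $K!$ relabelings.

\begin{thm}\label{thm2}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, $\Lambda\pi=0$ and $\lambda<1$. Then $H_*=0$. For every label estimator $\hat g$ computed from $\Pi$ and all $a,b\in[K]$,
$$\frac1n\sum_{i=1}^n1\{\hat g_i=b\}\big(1\{g_i=a\}-\pi_a\big)\stackrel{P}{\longrightarrow}0 .$$
\end{thm}

\begin{remark}
Theorem \ref{thm1} has the same form as the bounds in \cite{CMW,MWu}. Here, however, the data are a graph, the messages are arbitrary, and the number of rounds may be nearly as large as the number of edges. Induction over rounds would accumulate errors. Instead, we measure the information released about each node by a quadratic variation, and prove an inequality for it at every stopping time. The inequality is then applied just once.
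\end{remark}

\subsection{The cubic statistic and testing}
Let $P_0$ be the Erd\H{o}s--R\'enyi law with edge probability $p$. Let $L_\Lambda$ be the likelihood ratio of the SBM with respect to $P_0$.

\begin{thm}\label{thm3}
Suppose that Assumptions \ref{as1} and \ref{as2} hold.
\begin{enumerate}
\item[(i)] Under $P_0$, $E_0(T\mid\Pi)\to0$ in $L^2$.
\item[(ii)] Suppose that $\Lambda\pi=0$ and $\limsup_n E_0L_{\theta\Lambda}^2<\infty$ for some $\theta>1$. Then the total variation distance between the laws of $\Pi$ under the SBM and under $P_0$ tends to $0$.
\item[(iii)] The conditions of (ii) hold for two equal communities, that is, $\pi=(1/2,1/2)$ and $\Lambda_{ab}=\pm\lambda(-1)^{a+b}$, whenever $\lambda<1$.
\end{enumerate}
\end{thm}

\begin{remark}
In the setting of (iii), $T$ is asymptotically $N(0,1)$ under the null and $N(\pm\lambda^3/\sqrt6,1)$ under the alternative \cite{Ban,BM}. For $0<\lambda<1$, the cubic test therefore has strictly more limiting power than every test of the same level based on $\Pi$.
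\end{remark}

\section{Examples}\label{ex}
\begin{cor}\label{cor}
Under Assumption \ref{as1}, Theorems \ref{thm1}--\ref{thm3} apply, with their stated conditions on $\Lambda$, to the output of the following randomized algorithms.
\begin{enumerate}
\item[(a)] The algorithm sees only $q$ adaptively chosen sums $\sum_ew_eA_e$, with integer weights $|w_e|\le2^b$, and $q(b+\log n)=o(nd)$.
\item[(b)] The edges are stored in a uniformly random order. The algorithm makes $R$ passes over them with $w$ bits of memory, where $Rw=o(nd)$, and its output is determined by its final memory and its seed.
\end{enumerate}
\end{cor}
A product $Av$ consists of $n$ sums. Thus (a) covers $o(d/\log n)$ products with vectors of $O(\log n)$-bit entries, with arbitrary computation in between. This includes finite-precision power iteration, approximate message passing and randomized trace estimation.

For fixed $p$, the order $n/\log n$ is sharp: a vector with entries $1,2,\dots,2^b$ and zeros elsewhere reveals $b+1$ columns of $A$. Above the threshold, by contrast, $\tA$ has an informative outlying eigenvector \cite{NN}, which power iteration finds with $O(\log n)$ products.

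\section{Technical proofs}\label{proofs}
We begin with two known results.

\begin{lem}[Talagrand \cite{Tal}]\label{tal}
Let $F\ge0$ be a convex $L$-Lipschitz function of independent $\{0,1\}$-valued variables. Then $P(|F-(EF^2)^{1/2}|\ge z)\le Ce^{-cz^2/L^2}$ for all $z>0$, where $c,C>0$ are absolute constants.
\end{lem}
The original inequality is centered at the median, which it places within $O(L)$ of $(EF^2)^{1/2}$.

\begin{lem}[Theorem 3.2 in \cite{HH}]\label{clt}
Let $\xi_{nt}$ be a martingale difference array of fixed dimension. If $E\max_t|\xi_{nt}|^2\to0$ and $\sum_t\xi_{nt}\xi_{nt}^\top$ converges in probability to a constant matrix $H$, then $\sum_t\xi_{nt}\stackrel d\to N(0,H)$.
\end{lem}

We prove all statements for arbitrary sequences of deterministic protocols, partitions, machines and node sets. They are then uniform over these choices, and random seeds are handled by conditioning. Put $s=n/m$, so that $s\ge\sqrt n$ and $sp\to\infty$.

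Each event $\{\Pi_t=\omega\}$ is an intersection of events $\{A^l\in R^l_\omega\}$, one for each machine, and a new bit changes only the writer's set. This gives the usual \emph{rectangle property}. Under any law with independent edges, $A^1,\dots,A^m$ are independent given $\Pi_t$, and the conditional law of $A^l$ changes only when machine $l$ writes.

\subsection{The information released about a node}
For a vector martingale $M$, write $[M]_t=\sum_{u\le t}(M_u-M_{u-1})(M_u-M_{u-1})^\top$.

\begin{lem}\label{mart}
Suppose that the edges are independent. Let $X^l$ be centered functions of $A^l$, of fixed dimension, with $E|X^l|^4\le C/m^2$. Put $M_t^l=E(X^l\mid\Pi_t)$ and $M=\sum_lM^l$. Then $E\max_{l,t}|M_t^l|^4=O(1/m)$. Moreover, for any two of
$$[M]_t,\qquad\sum_lM_t^lM_t^{l\top},\qquad\sum_l\big\{\Cov(X^l)-\Cov(X^l\mid\Pi_t)\big\},$$
the maximum over $t$ of the norm of their difference is $O(m^{-1/2})$ in $L^2$.
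\end{lem}
\begin{pf}
The first claim is Doob's inequality summed over $l$. Only one $M^l$ moves at each step, so $[M]=\sum_l[M^l]$. The processes
$$M_t^lM_t^{l\top}-[M^l]_t\qquad\text{and}\qquad E(X^lX^{l\top}\mid\Pi_t)-E(X^lX^{l\top})$$
are martingales. Their $L^2$ norms are $O(1/m)$, by Burkholder's inequality for the first and Jensen's for the second. They move only when $l$ writes, so they are orthogonal for different $l$. The differences in the lemma are obtained by summing them over $l$, and Doob's inequality finishes the proof. \qed
\end{pf}

Conditionally on $g$, define the score of node $i$ at machine $l$ by
$$X_i^l=\sum_{j:\,ij\in E_l}\big(\tA_{ij}-E(\tA_{ij}\mid g)\big)\Lambda x_j .$$
Its fourth moment is $O(m^{-2}+(md)^{-1})$. Hence Lemma \ref{mart} applies, given $g$, to the scores of any bounded number of nodes. Put
$$M_{i,t}^l=E(X_i^l\mid g,\Pi_t),\qquad M_i=\sum_lM_i^l,\qquad H_i(t)=[M_i]_t .$$
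The matrix $H_i(t)$ increases with $t$. The next lemma shows that it plays the role of $H$ in the Gaussian experiment.

\begin{lem}\label{est}
Let $U$ be a set of nodes with $|U|\to\infty$, let $k$ be a machine, and let $\mathcal G_t=\sigma(g_{U^c},A^k,\Pi_t)$. Let $\tau\le N$ be a stopping time for $(\mathcal G_t)$, and let the actions $\hat u_i$ be $\mathcal G_\tau$-measurable. For every fixed $H\succeq0$,
$$\Gamma:=\frac1{|U|}\sum_{i\in U}\gamma(\hat u_i,g_i)\,1\{H_i(\tau)\preceq H\}\le G_\gamma(H)+o_P(1).$$
\end{lem}
\begin{pf}
Fix an integer $r$ and $\varepsilon>0$. We show that
\begin{equation}\label{mom}
\limsup_nE\Gamma^r\le G_\gamma(H+3\varepsilon I)^r .
\end{equation}
The lemma then follows from Markov's inequality on letting $\varepsilon\to0$ and $r\to\infty$. Up to $o(1)$, $E\Gamma^r$ is the expected product of the summands over a uniformly random $r$-set $J\subset U$. Let $M_J$ stack the $M_i$, $i\in J$, and put $H^{(j)}=I_r\otimes(H+j\varepsilon I)$.

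\emph{Step 1: different nodes are nearly orthogonal.} Stack the scores of all nodes of $U$. Let $\mathbf H_t$ be the resulting quadratic variation, and let $\mathbf C_t$ be the sum over $l$ of the covariance matrices given $(g,\Pi_t)$. Both are positive semidefinite, so $\|\mathbf H_t\|_F\le\|\mathbf H_t+\mathbf C_t\|_F$. By Lemma \ref{mart}, block $(i,j)$ of $\mathbf H_t+\mathbf C_t$ equals $\sum_l\Cov(X_i^l,X_j^l\mid g)$ up to an error whose maximum over $t$ is $O(m^{-1/2})$ in $L^2$. This sum is $O(1)$ for $i=j$ and $O(1/n)$ otherwise. Therefore
$$E\max_t\|\mathbf H_t\|_F^2=O(|U|+|U|^2/m)=o(|U|^2).$$
So the off-diagonal blocks of $[M_J]_\tau$ are $o_P(1)$. Outside an event of probability $o(1)$, the conditions $H_i(\tau)\preceq H$ for $i\in J$ imply $[M_J]_\tau\preceq H^{(1)}$.

\emph{Step 2: the likelihood of the labels in $J$.} Fix $J$ and $g_{J^c}$. The estimates below are uniform in them. For $a\in[K]^J$, let $P_a$ be the law of $A$ when $g_J=a$, and let $x(a)\in\mathbb R^{rK}$ stack the corresponding coordinate vectors. Let $P^\circ$ be the law in which all pairs meeting $J$ instead have probability $p$. Define
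$$X^{\circ l}=\Big(\sum_{j\notin J:\,ij\in E_l}\tA_{ij}\Lambda x_j\Big)_{i\in J},\qquad M_t^{\circ l}=E^\circ(X^{\circ l}\mid\Pi_t),\qquad M^\circ=\sum_{l\ne k}M^{\circ l}.$$
None of these depends on $a$.

The likelihood ratio of $A^l$ is the product of $1+\Lambda_{g_ig_j}\tA_{ij}$ over the $O(s)$ pairs of $E_l$ that meet $J$. Expanding it gives
$$L_a^l=1+x(a)^\top X^{\circ l}+\rho_a^l,\qquad E^\circ\rho_a^l=0,\qquad\sum_lE^\circ(\rho_a^l)^2=O(1/m).$$
Also $E^\circ\prod_l(L_a^l)^2=O(1)$, so terms that are $o_P(1)$ under $P^\circ$ remain so under $P_a$.

By Doob's inequality, both the sum over $l$ of the $E^\circ(\rho_a^l\mid\Pi_t)$ and the sum of their squares are $o_P(1)$, uniformly in $t$. Together with Lemma \ref{mart}, this gives $\max_{l,t}|E^\circ(L_a^l\mid\Pi_t)-1|=o_P(1)$. By the rectangle property, $M^\circ$ is a $P^\circ$-martingale for $\mathcal F_t=\sigma(A^k,\Pi_t)$, and the likelihood ratio on $\mathcal F_t$ is
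\begin{equation}\label{lan}
L_a^k\prod_{l\ne k}E^\circ(L_a^l\mid\Pi_t)=\exp\Big\{x(a)^\top M_t^\circ-\tfrac12x(a)^\top[M^\circ]_t\,x(a)+o_P(1)\Big\},
\end{equation}
uniformly in $t$. Here we expanded the logarithms to second order and used Lemma \ref{mart} and $L_a^k=1+o_P(1)$.

We next compare $M_J$ with $M^\circ$. Bayes' formula gives
$$E_a(X^{\circ l}\mid\Pi_t)=\frac{M_t^{\circ l}+e_t^l}{E^\circ(L_a^l\mid\Pi_t)},\qquad e_t^l=E^\circ\big(X^{\circ l}(L_a^l-1)\mid\Pi_t\big).$$
By the Cauchy--Schwarz and Doob inequalities, uniformly in $t$,
$$\sum_l|e_t^l|^2\le\max_lE^\circ(|X^{\circ l}|^2\mid\Pi_t)\sum_lE^\circ\big((L_a^l-1)^2\mid\Pi_t\big)=o_P(1)\,O_P(1).$$
The vector $M_{J,t}^l$ differs from $E_a(X^{\circ l}\mid\Pi_t)$ by a centering term of size $O(1/m)$. For the boundedly many machines holding a pair inside $J$, there is a further $O(d^{-1/2})$. Hence $\max_t\sum_l|M_{J,t}^l-M_t^{\circ l}|^2=o_P(1)$. Lemma \ref{mart}, applied under $P_a$ and under $P^\circ$, now gives $\max_t\|[M_J]_t-[M^\circ]_t\|=o_P(1)$ under $P_a$. It thus suffices to bound the expected product of the gains on the event $\{[M^\circ]_\tau\preceq H^{(2)}\}$.

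\emph{Step 3: completion to a Gaussian experiment.} Let $\tau'$ be the minimum of $\tau$ and the first time at which $[M^\circ]_t\not\preceq H^{(2)}$. This is a stopping time for $(\mathcal F_t)$, and $\tau'=\tau$ on the event just mentioned. The jumps of $M^\circ$ vanish uniformly, so $[M^\circ]_{\tau'}\preceq H^{(3)}$ with probability tending to one.

Let $\Delta$ be the positive part of $H^{(3)}-[M^\circ]_{\tau'}$. Add to $\mathcal F_{\tau'}$ an observation $y$ whose conditional law is $N(\Delta^{1/2}x(a),I)$ under $P_a$ and $N(0,I)$ under $P^\circ$. By \eqref{lan}, the enlarged experiment has likelihood ratios
$$\mathcal L_a=\exp\big\{x(a)^\top Z-\tfrac12x(a)^\top H^{(3)}x(a)+o_P(1)\big\},\qquad Z=M_{\tau'}^\circ+\Delta^{1/2}y .$$
Under $P^\circ$, split $y$ into $n$ independent $N(0,I/n)$ increments. Lemma \ref{clt} then gives $Z\stackrel d\to N(0,H^{(3)})$. Each $\mathcal L_a$ and its limit have mean one, so the $\mathcal L_a$ are uniformly integrable.

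On $\{\tau'=\tau\}$ the actions are $\mathcal F_{\tau'}$-measurable. The expected product of the gains on this event is therefore at most
$$E^\circ\sup_{u\in\mathcal A^J}\sum_{a\in[K]^J}\mathcal L_a\prod_{i\in J}\pi_{a_i}\gamma(u_i,a_i).$$
The supremum is a Lipschitz function of $(\mathcal L_a)_a$. In the limit it factorizes over $i\in J$, because $H^{(3)}$ is block diagonal and $\gamma\ge0$. The limit of the expectation is $G_\gamma(H+3\varepsilon I)^r$, which proves \eqref{mom}. \qed
\end{pf}

We now pass from one estimator to a whole subspace of estimators, uniformly in time. Let $\mathbf x_U$ be the matrix with rows $x_j^\top$, $j\in U$. Put
$$\mathcal E(H)=D-\Psi(H),\qquad b_U(t)=\#\{j\in U:H_j(t)\not\preceq H\}.$$
The matrix $\mathcal E(H)$ is the minimum mean square error matrix of the Gaussian experiment, and $0\preceq\mathcal E(H)\preceq I$.

\begin{lem}\label{sub}
Fix $H\succeq0$ and $\varepsilon>0$. Let $|U|\le2s$, and let $Q_t$ be $\mathcal G_t$-measurable orthogonal projections on $\mathbb R^U$ of rank at most $\kappa_n=o(s)$. With probability tending to one, for all $t\le N$,
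$$\mathbf x_U^\top(I-Q_t)\mathbf x_U\succeq|U|\,\mathcal E(H)-\big(4b_U(t)+\varepsilon s\big)I .$$
\end{lem}
\begin{pf}
We may assume $|U|\ge\varepsilon s$, since otherwise the claim is trivial. By a finite net argument, it suffices to treat the quadratic form at one unit vector $v$. Put $f=\mathbf x_Uv\in[-1,1]^U$, and fix a small $\delta>0$.

Take a $\delta\sqrt{|U|}$-net of the ball of radius $\sqrt{|U|}$ in the range of $Q_t$, and clip its coordinates to $[-1,1]$. This gives a $\mathcal G_t$-measurable list $\mathcal N_t$ of at most $(3/\delta)^{\kappa_n}$ vectors. With $\ell(h)=|h-f|^2/|U|$ and $w_t=|(I-Q_t)f|^2/|U|$, we have $\min_{h\in\mathcal N_t}\ell(h)\le w_t+\delta$.

Draw an independent uniform subset $W\subset U$ of size $\lceil\delta|U|\rceil$. Let $\hat\ell(h)$ be the average of $(h_j-f_j)^2$ over $W$. The lists contain $(N+1)(3/\delta)^{\kappa_n}=e^{o(s)}$ vectors at most. By Hoeffding's inequality, $|\hat\ell-\ell|\le\delta$ on all of them with probability tending to one.

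For each multiple $z$ of $\delta$ in $[0,2]$, let $\tau_z$ be the first $t$ at which some $h\in\mathcal N_t$ has $\hat\ell(h)\le z$, and let $h_z$ be such a vector. If there is none, put $\tau_z=N$ and $h_z=0$. These choices use no label in $U\setminus W$. Given $W$, apply Lemma \ref{est} to $U\setminus W$ with $\gamma(u,a)=1-(u-v_a)^2/4$, $u\in[-1,1]$. Here $G_\gamma(H)=1-v^\top\mathcal E(H)v/4$. So with probability tending to one, for all $z$,
$$\ell(h_z)\ge v^\top\mathcal E(H)v-3\delta-4b_U(\tau_z)/|U| .$$

Given $t$, choose $z\in[w_t+2\delta,w_t+3\delta]$. Then $\tau_z\le t$ and $\ell(h_z)\le w_t+4\delta$. Since $b_U$ is increasing,
$$w_t\ge v^\top\mathcal E(H)v-7\delta-4b_U(t)/|U|.$$
Taking $\delta$ small proves the lemma. \qed
\end{pf}

\subsection{Few bits reduce the variance in few directions}
The use of Talagrand's inequality for projections in the next lemma follows Sherstov's proof \cite{She} of the gap Hamming lower bound of Chakrabarti and Regev \cite{CR}.

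\begin{lem}\label{cov}
Let $\nu_0$ be a product law and $\nu$ any law for a binary vector $(A_j)$, and put $Y_j=(A_j-p)/\sqrt{p(1-p)}$. Let $\varepsilon\in(0,1)$, and let $\kappa$ be a positive integer. Suppose that at most $\varepsilon\kappa/8$ of the $Y_j$ have $\nu_0$-variance below $1-\varepsilon/8$. If $\Cov_\nu(Y)$ has at least $\kappa$ eigenvalues below $1-\varepsilon$, then
$$\KL(\nu\|\nu_0)\ge c\,\varepsilon^3\kappa p-C$$
for absolute constants $c,C>0$.
\end{lem}
\begin{pf}
Let $Q$ project onto $\kappa$ such eigenvectors, and put $F=|Q(Y-E_\nu Y)|$. Then $E_\nu F^2\le(1-\varepsilon)\kappa$. The diagonal entries of $Q$ lie in $[0,1]$ and sum to $\kappa$, so
$$E_{\nu_0}F^2\ge\tr\big(Q\Cov_{\nu_0}(Y)\big)\ge(1-\varepsilon/4)\kappa .$$
Let $\Omega=\{F^2\le(1-\varepsilon/2)\kappa\}$. Markov's inequality gives $\nu(\Omega)\ge\varepsilon/2$. The function $F$ is convex and $\sqrt{2/p}$-Lipschitz in $(A_j)$, so Lemma \ref{tal} gives $\nu_0(\Omega)\le Ce^{-c\varepsilon^2\kappa p}$. Finally, $\KL(\nu\|\nu_0)\ge\nu(\Omega)\log(1/\nu_0(\Omega))-\log2$. \qed
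\end{pf}

Let $\beta_H(t)$ be the fraction of all nodes $j$ with $H_j(t)\not\preceq H$. The next lemma is one step of state evolution, valid at any stopping time.

\begin{lem}\label{step}
Fix $H\succeq0$. Let $\tau\le N$ be a stopping time for $\sigma(g,\Pi_t)$, and let $i$ be an independent uniform node. Then
$$H_i(\tau)\preceq\Phi(H)+\big(4\|\Lambda\|^2\beta_H(\tau)+o_P(1)\big)I .$$
\end{lem}
\begin{pf}
Fix a small $\varepsilon>0$, and partition the nodes into sets with sizes between $\varepsilon n/2$ and $\varepsilon n$. It suffices to treat a uniform node $i$ of one such set $S$, with an additional error $O(\varepsilon)$. For $i\in S$, put
$$U_{il}=\{j\notin S:ij\in E_l\},\qquad Y_i^l=(Y_{ij})_{j\in U_{il}}.$$

\emph{Step 1: a covariance matrix that does not depend on the labels outside $S$.} Let $\mathcal C_{il}$ be generated by:
\begin{itemize}
\item the labels $g$;
\item the entries of $A^l$ with both endpoints or no endpoint in $S$;
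\item for each $j\notin S$ and $a\in[K]$, the number of edges of $A^l$ joining $j$ to nodes of $S$ with label $a$;
\item the rows $Y_{i'}^l$ with $i'\in S$ and $i'<i$.
\end{itemize}
Given $g$, the entries contributing to one count are i.i.d. Hence, given $\mathcal C_{il}$, the array $A^l$ is uniform over the compatible configurations. Conditioning also on $\Pi_t$ restricts it to $R_{\Pi_t}^l$. Therefore
$$\Sigma_{il}(t)=\Cov(Y_i^l\mid\mathcal C_{il},\Pi_t)$$
is a function of $(g_S,A^l,\Pi_t)$ alone.

\emph{Step 2: this matrix has few small eigenvalues.} Given $\mathcal C_{il}$, the variables $A_{ij}$, $j\in U_{il}$, are independent. The conditional mean $\hat p_{ij}$ of $A_{ij}$ is the average of $A_{i'j}$ over those $i'\in S$ with $i'\ge i$, $g_{i'}=g_i$ and $i'j\in E_l$. Over all machines, at most $nmK\sqrt{s/p}=o(n^2)$ of these averages have fewer than $\sqrt{s/p}$ terms. For the others, $\hat p_{ij}/p\to1$ in probability by Chebyshev's inequality, since $sp\to\infty$ and $B_{ab}/p\to1$. Thus, for uniform $(i,l)\in S\times[m]$, only $o_P(s)$ coordinates of $Y_i^l$ have variance below $1-\varepsilon/8$ given $\mathcal C_{il}$.

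Write $\mathrm I$ for mutual information. The chain rule and the independence of the $A^l$ given $g$ yield
$$\sum_l\sum_{i\in S}\mathrm I(Y_i^l;\Pi_\tau\mid\mathcal C_{il})\le\sum_l\mathrm I(A^l;\Pi\mid g)\le\mathrm I(A;\Pi\mid g)\le N\log2 .$$
The average term on the left is $o(nd)/(m|S|)=o(sp)$. Apply Lemma \ref{cov} to the laws of $Y_i^l$ given $\mathcal C_{il}$ and given $(\mathcal C_{il},\Pi_\tau)$, with $\kappa=\lceil\zeta s\rceil$ for arbitrary fixed $\zeta>0$. It shows that $\Sigma_{il}(\tau)$ has $o_P(s)$ eigenvalues below $1-\varepsilon$.

Choose integers $\kappa_n=o(s)$ that bound this number with probability tending to one. Let $Q_{il}(t)$ project onto the eigenvectors of the $\min(\kappa_n,|U_{il}|)$ smallest eigenvalues of $\Sigma_{il}(t)$. With probability tending to one,
$$\Sigma_{il}(\tau)\succeq(1-\varepsilon)\big(I-Q_{il}(\tau)\big).$$

\emph{Step 3: the remaining variance of the score.} By Step 1, Lemma \ref{sub} applies to $Q_{il}(t)$, with $U=U_{il}$ and $k=l$. It holds for all times at once, and hence at $\tau$. So there are events $\Omega_{il}$, whose average probability tends to zero, such that
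\begin{equation}\label{low}
\mathbf x_U^\top\Sigma_{il}(\tau)\mathbf x_U\succeq|U|\,\mathcal E(H)-\big(4b_U(\tau)+3\varepsilon s+2s\,1_{\Omega_{il}}\big)I .
\end{equation}
On $\Omega_{il}$ this uses only that the left side is positive semidefinite.

Given $\mathcal C_{il}$, the score $X_i^l$ equals $n^{-1/2}\Lambda\mathbf x_U^\top Y_i^l$ plus a constant. By the law of total covariance,
$$\Cov(X_i^l\mid g,\Pi_\tau)\succeq n^{-1}\Lambda\,E\big(\mathbf x_U^\top\Sigma_{il}(\tau)\mathbf x_U\mid g,\Pi_\tau\big)\Lambda .$$
As $l$ varies, the sets $U_{il}$ partition $S^c$. Summing \eqref{low} over $l$ therefore gives
$$\sum_l\Cov(X_i^l\mid g,\Pi_\tau)\succeq\Lambda\mathcal E(H)\Lambda-\|\Lambda\|^2\big(4\beta_H(\tau)+4\varepsilon+o_P(1)\big)I .$$
On the other hand, $\sum_l\Cov(X_i^l\mid g)=\Lambda D\Lambda+o_P(1)$. By Lemma \ref{mart}, $H_i(\tau)$ is the latter sum minus the former, up to $o_P(1)$. Since $\Lambda D\Lambda-\Lambda\mathcal E(H)\Lambda=\Phi(H)$ and $\varepsilon$ is arbitrary, the lemma follows. \qed
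\end{pf}

\subsection{Proofs of the main results}
\begin{pf}[Proof of Theorem \ref{thm1}]
Fix $\varepsilon>0$. Put $H=H_\varepsilon$ and $H'=H-\frac\varepsilon2I$, so that $\Phi(H)=H'-\frac\varepsilon2I$ and $H'\succeq0$. Choose $\eta>0$ with $4\|\Lambda\|^2\eta<\varepsilon/2$. Let $\tau$ be the first $t$ with $\beta_{H'}(t)\ge\eta$, or $N$ if there is none. Note that $\beta_{H'}(0)=0$.

By Lemma \ref{mart}, only an $o_P(1)$ fraction of the processes $H_i$ ever make a jump of norm larger than $\varepsilon/2$. Comparing with time $\tau-1$, we get $\beta_H(\tau)\le\eta+o_P(1)$. Lemma \ref{step} now shows that a uniform node satisfies $H_i(\tau)\preceq H'$ with probability tending to one. That is, $\beta_{H'}(\tau)=o_P(1)$.

Hence $\tau=N$ with probability tending to one, and $\beta_H(N)=o_P(1)$. Lemma \ref{est}, applied at time $N$ to the set of all nodes, bounds the average gain by $G_\gamma(H_\varepsilon)+o_P(1)$. Let $\varepsilon\downarrow0$. \qed
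\end{pf}

\begin{pf}[Proof of Theorem \ref{thm2}]
Put $C_\pi=D-\pi\pi^\top$. For small $H$, we have $E(x_1\mid y)=\pi+C_\pi H^{1/2}z+O(\|H\|)$ in $L^2$, and this vector has mean $\pi$. Hence $\Psi(H)=\pi\pi^\top+C_\pi HC_\pi+o(\|H\|)$. Since $\Lambda\pi=0$,
$$\Phi(\delta D^{-1})=\delta\Lambda D\Lambda+o(\delta)\preceq\big(\lambda^2+o(1)\big)\delta D^{-1}\qquad(\delta\downarrow0).$$
For small $\delta$, and then small $\varepsilon$, iteration \eqref{SE} therefore stays below $\delta D^{-1}$. Thus $H_*=0$. Now apply Theorem \ref{thm1} to the two gains
$$\gamma_\pm(u,c)=\tfrac12\pm\tfrac12\,1\{u=b\}\big(1\{c=a\}-\pi_a\big),$$
for which $G_{\gamma_\pm}(0)=1/2$. \qed
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm3}]
We work under $P_0$. For a fixed graph $F$, let $Z_F$ be the sum of $\prod_{ab\in E(F)}\tA_{\varphi(a)\varphi(b)}$ over injective maps $\varphi$ from its vertices to $[n]$. We claim that
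\begin{equation}\label{cyc}
E(Z_F\mid\Pi)\to0\ \text{ in }L^2\quad\text{if $F$ is a nonempty disjoint union of cycles.}
\end{equation}
Taking a triangle gives (i).

We use the following counting rule. We have $E\tA_e=0$ and $|E\tA_e^j|=O(1/n)$ for $j\ge2$. Hence the sum of the expected products over all embeddings of a fixed multigraph is $O(n^\chi)$, where $\chi$ is the number of components of the underlying simple graph that are trees.

\emph{Step 1: reduction to the gradient.} Put $Z=Z_F$ and $V=(\partial Z/\partial Y_e)_e$. Each monomial of $V_e$ is $n^{-1/2}$ times a product over a path joining the endpoints of $e$ and over some cycles. The counting rule, with $\chi\le2$, gives $E|V|^4=O(1)$.

For $e\in E_l$, let $\widetilde V_e$ consist of the monomials of $V_e$ that use no pair of $E_l$. Let $A^{-l}$ denote the data of the other machines. By Assumption \ref{as2}, only an $O(1/m)$ fraction of the embeddings of $F$ put two edges on one machine. Orthogonality of the monomials gives $E|V-\widetilde V|^2=O(1/m)$ and
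$$Z-E(Z\mid A^{-l})=\sum_{e\in E_l}\widetilde V_eY_e+R_l,\qquad\sum_lER_l^2=O(1/m).$$

When $l$ writes, the conditional law of $A^{-l}$ does not change. The increment of $E(Z\mid\Pi_t)$ is then the conditional mean, given $\Pi_t$, of the increment of $E(Z\mid\Pi_t,A^{-l})$. Apply Jensen's inequality and sum the squared increments. With $\Sigma=\Cov(Y\mid\Pi)$, which is block diagonal by the rectangle property, we obtain
\begin{align}
E\big[E(Z\mid\Pi)^2\big]&\le\sum_lE\big[\{E(Z\mid\Pi,A^{-l})-E(Z\mid A^{-l})\}^2\big]\nonumber\\
&\le2E\big[|\widetilde V|^2-\widetilde V^\top\Sigma\widetilde V\big]+O(1/m).\label{es}
\end{align}

Fix $\varepsilon>0$. Since $\mathrm I(A;\Pi)=o(n^2p)$, Lemma \ref{cov} provides a $\Pi$-measurable projection $Q$ of rank $o(n^2)$ such that $\Sigma\succeq(1-\varepsilon)(I-Q)$ with probability tending to one. On this event the last integrand in \eqref{es} is at most $\varepsilon|\widetilde V|^2+|Q\widetilde V|^2$. It is always at most $|\widetilde V|^2$, which is uniformly integrable. So \eqref{cyc} follows once we prove $|QV|=o_P(1)$.

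\emph{Step 2: reduction to paths.} Let $W_u(A)$ be the matrix whose $(i,j)$ entry is the sum of the products of $\tA$ over self-avoiding paths of length $u$ from $i$ to $j$. We also regard it as a vector indexed by pairs. If $c$ runs over the cycles of $F$ and $|c|$ denotes length, then
$$V=\sum_c2|c|\,Z_{F\setminus c}\;n^{-1/2}W_{|c|-1}(A)+R .$$
Here $Z_\emptyset=1$, and $-R$ collects the terms in which the path meets one of the other cycles. The counting rule, with $\chi=0$, gives $E|R|^2=O(1/n)$ and $Z_{F\setminus c}=O_P(1)$. It remains to show that $|QW_u(A)|=o_P(\sqrt n)$ for fixed $u$.

\emph{Step 3: coupling with a graph independent of $\Pi$.} We use Marton's sequential coupling \cite{Mar}. Order the pairs and put $p_e=P(A_e=1\mid\Pi,A_{<e})$. Generate $\Pi$ first. Then use independent uniform variables $\xi_e$ to set $A_e=1\{\xi_e<p_e\}$ and $A_e'=1\{\xi_e<p\}$. The graph $A'$ has law $P_0$ and is independent of $\Pi$.

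Let $h_e=|\sqrt{p_e}-\sqrt p|$. Squared Hellinger distance is bounded by relative entropy, so $\sum_eEh_e^2\le\mathrm I(A;\Pi)=o(nd)$. As $|p_e-p|\le h_e^2+2\sqrt p\,h_e$, the Cauchy--Schwarz inequality shows that $A$ and $A'$ differ in $o(nd)$ pairs on average.

Write $\|X\|_q=(n^{-1}\tr|X|^q)^{1/q}$. We have just shown that $\|\tA-\tA'\|_2=o_P(1)$. The counting rule gives $\|\tA\|_q+\|\tA'\|_q=O_P(1)$ for every even $q$. By interpolation, $\|\tA-\tA'\|_{2u}=o_P(1)$.

As in color coding \cite{AYZ}, color the nodes independently and uniformly with $0,\dots,u$, and let $D_j$ be the diagonal indicator matrix of color $j$. Then $W_u(A)$ is $(u+1)^{u+1}$ times the average of $D_0\tA D_1\cdots\tA D_u$ over colorings. Replace one factor at a time and use H\"older's inequality for these norms. This gives $|W_u(A)-W_u(A')|=o_P(\sqrt n)$.

The coordinates of $W_u(A')$ are centered and uncorrelated, with variance at most $1/n$. They are independent of $Q$. Thus $E|QW_u(A')|^2=o(n^2)/n=o(n)$, and \eqref{cyc} is proved.

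\emph{Step 4: the likelihood ratio.} Averaging over the labels, we have
$$L_\Lambda=E_g\prod_{i<j}(1+\Lambda_{g_ig_j}\tA_{ij})=1+\sum_{k\ge1}L_k,$$
where $L_k$ is the homogeneous part of degree $k$. These parts are orthogonal, and replacing $\Lambda$ by $\theta\Lambda$ multiplies $L_k$ by $\theta^k$. The hypothesis of (ii) therefore gives $EL_k^2\le C\theta^{-2k}$.

For fixed $k$, $L_k$ is a fixed linear combination of the $Z_F$, where $F$ has $k$ edges and no isolated vertex. The coefficient vanishes if $F$ has a vertex of degree one, because $\Lambda\pi=0$. If $F$ has fewer than $k$ vertices, then $EZ_F^2\to0$. The remaining graphs are disjoint unions of cycles. By \eqref{cyc}, $E(L_\Lambda\mid\Pi)\to1$ in $L^2$. This is the likelihood ratio of $\Pi$, so (ii) follows.

For (iii), choose $\theta>1$ with $\mu=\theta\lambda<1$. For independent uniform signs $\sigma_i$ and $z\sim N(0,1)$,
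$$EL_{\theta\Lambda}^2=E\prod_{i<j}\Big(1+\frac{\mu^2\sigma_i\sigma_j}n\Big)\le E\exp\Big\{\frac{\mu^2}{2n}\Big(\sum_i\sigma_i\Big)^2\Big\}=E\cosh^n\Big(\frac{\mu z}{\sqrt n}\Big)\le\frac1{\sqrt{1-\mu^2}}.$$
\qed
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor}]
Let $m\to\infty$ so slowly that $m^2\le d$ and that $mq(b+\log n)$ in case (a), or $mRw$ in case (b), is $o(nd)$. Give each pair an independent public uniform time in $(0,1]$, and put it in $E_l$ if its time lies in $((l-1)/m,l/m]$. By Chernoff's inequality, the degree condition of Assumption \ref{as2} holds with probability tending to one.

In case (a), each machine writes its part of each sum, using $O(b+\log n)$ bits. In case (b), the times put the edges in a uniformly random order. In each pass, the machines in turn run the algorithm on their own edges and write its memory on the board. In both cases $N=o(nd)$. \qed
\end{pf}

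\section{Conclusion}\label{conclusion}
For block models with fixed $K$, diverging degree and constant signal-to-noise ratio, protocols satisfying Assumption \ref{as2} cannot beat the state evolution limit. With equal expected degrees, they cannot recover the communities below the KS threshold. For two equal communities they cannot test there either. In a dense network, the power that the cubic statistic has in this range therefore costs, up to a constant factor, as much communication as sending the whole network.

Three cases are not covered. For general $K$, our testing result needs a second moment condition, although our estimation result holds up to the threshold. We do not treat bounded average degree. Finally, the rectangle property needs each pair to be held by a single machine, so the proof does not apply when machines hold complete adjacency lists.

\end{document}
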